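# The Minimax Sample Split for the Ridge Path Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how to divide the data between training and test samples for the ridge path instrumental variables estimator when the accuracy of its prior is unknown. Let $k$ be the number of coefficients and $r$ the effective rank of the two-stage least squares covariance matrix. For every strongly identified homoskedastic design, the training-to-test ratio that minimizes the worst-case asymptotic risk is, up to universal constants, the median of $k^{1/3}$, $r^4/k^3$ and $k^{1/2}$. The classical square-root rule is exactly minimax when $r=k$ and asymptotically minimax down to $r$ of order $k^{7/8}$. Below that level its excess risk jumps from order $k^{1/2}$ to order $k^{3/4}$. For confidence ellipsoids valid for all priors and designs, the optimal split follows a cube-root rule with an explicit constant.

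## 1 Introduction

This paper determines the sample split that minimizes the worst-case asymptotic risk of the ridge path estimator of Sengupta and Sowell (2019, 2020). That estimator uses a training sample to draw a ridge path from two-stage least squares (2SLS) to a prior, and a test sample to choose a point on the path. Sengupta and Sowell derive its limit distribution for a fixed prior. The simulations in their 2019 paper vary the prior and the precision of the model, always training on 70 percent of the data. Since the prior is a guess, it is natural to ask how large the test sample should be to protect against the worst guess.

With $k$ coefficients, a fixed-prior calculation recommends $\sqrt{2k-1}$ training observations per test observation, whatever the precision of the model. This is the rule that Amari, Murata, Müller, Finke and Yang (1997) obtained for early stopping by treating the path as a straight line. But a fixed wrong prior is asymptotically infinitely many standard errors from the truth, and the test sample rejects it easily. A prior that is only somewhat wrong can do much more harm.

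The paper extends the literature in three respects. First, it finds the order of the worst-case excess risk over 2SLS. The design enters through one number, the effective rank $r\in[1,k]$ of the 2SLS covariance matrix, defined as its trace divided by its largest eigenvalue. The best split has three regimes, shown here up to universal constants.

| Effective rank | Minimax training-to-test ratio | Minimax excess risk |
|---|---|---|
| $r\ge k^{7/8}$ | $k^{1/2}$ | $k^{1/2}$ |
| $k^{5/6}\le r\le k^{7/8}$ | $r^4/k^3$ | $(k/r)^4$ |
| $r\le k^{5/6}$ | $k^{1/3}$ | $k^{2/3}$ |

Second, it shows when the square-root rule is correct, including its constant. The rule fails when a few directions are estimated much less precisely than the rest, which is the situation the ridge path estimator was designed for.

Third, it finds the exact limiting worst-case tail of the loss. This gives critical values valid for all priors, and shows that fixed-prior critical values can have worst-case coverage tending to zero.

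The closest earlier result is that of Amari et al. (1997). Kearns (1997) chooses a split by optimizing an upper bound, and Feng and Simon (2019) give upper bounds for split-sample tuning. Barber, Saad and Sollich (1995), Joseph (2022) and Dubbs (2025) obtain power laws for a different problem, in which the test sample evaluates a fitted model. To my knowledge, the minimax split over priors and its dependence on the design have not been determined before.

Several ingredients come from earlier work. Leeb and Pötscher (2005) stress that limits after model selection need not be uniform. Local asymptotics are used for ridge by Knight and Fu (2000) and Montiel Olea et al. (2026), and for split-sample selection by Hirano and Wright (2017). The effective rank appears in Bock's (1975) condition for Stein estimation. Casella (1980) relates the minimaxity of ridge rules to the spectrum, and Stephenson et al. (2021) do the same for multiple minima of cross-validation. Nearly tied candidates are a standard source of lower bounds for selectors (Juditsky, Rigollet and Tsybakov, 2008). Lemma 2 below is a maximal inequality of the kind developed by Kneip (1994) and Cao and Golubev (2006). Maillard (2021) approximates a hold-out criterion by Brownian motion in density estimation.

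Section 2 defines the estimator and the loss. Section 3 derives the worst-case risk and the minimax split. Section 4 treats confidence sets and unweighted error, and Section 5 concludes.

## 2 The Ridge Path Estimator and Its Loss

Consider the model
$$y_i=x_i'\beta_0+\varepsilon_i,\qquad x_i=\Gamma_0'z_i+u_i,\qquad i=1,\dots,n,$$
with $k$ regressors and $m\ge k$ instruments. The first $[\tau n]$ observations form the training sample and the rest form the test sample. The *split ratio* is
$$\nu=\tau/(1-\tau).$$

Let $\hat\beta_1,\hat\beta_2$ be the 2SLS estimates from the two samples. Let $\hat A_l=X_l'P_{Z_l}X_l/n_l$, where $n_l$ is the size of sample $l$. For a nonrandom prior $\beta^p$, the ridge path is
$$\hat\beta(\alpha)=\hat\beta_1+\alpha(\hat A_1+\alpha I)^{-1}(\beta^p-\hat\beta_1),\qquad \alpha\in[0,\infty].$$
The ridge path estimator $\hat\beta$ minimizes the test sample's 2SLS objective along the path. Equivalently, it minimizes $(\beta-\hat\beta_2)'\hat A_2(\beta-\hat\beta_2)$ along the path. Ties and singular matrices may be handled arbitrarily.

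Put $R_z=E[z_iz_i']$, $A=\Gamma_0'R_z\Gamma_0$ and $\sigma_\varepsilon^2=E\varepsilon_i^2$. The loss is the scaled population objective,
$$L_n=n(\hat\beta-\beta_0)'A(\hat\beta-\beta_0)/\sigma_\varepsilon^2 .$$
For full-sample 2SLS this loss converges to $\chi^2_k$, so the benchmark risk is $k$.

Write $A=O\Lambda O'$ with $O$ orthogonal and eigenvalues $\lambda_1\le\dots\le\lambda_k$. Define
$$w_j=\frac{\lambda_1}{\lambda_j},\qquad r=\sum_{j=1}^k w_j=\frac{\operatorname{tr}A^{-1}}{\|A^{-1}\|}.$$
The effective rank $r$ can be estimated consistently from the first stage.

## 3 Asymptotic Behavior

Two assumptions are maintained throughout.

**Assumption 1.** The vectors $(z_i,u_i,\varepsilon_i)$ are iid with finite second moments, $E[z_iu_i']=0$, $E[\varepsilon_i\mid z_i]=0$ and $E[\varepsilon_i^2\mid z_i]=\sigma^2_\varepsilon>0$.

**Assumption 2.** $R_z$ and $A$ are positive definite.

The limit $n\to\infty$ is taken first, with the model and $\tau$ fixed. Measure the error of the prior in training standard errors,
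$$d_n=\sqrt{\tau n}\,\Lambda^{1/2}O'(\beta^p-\beta_0)/\sigma_\varepsilon .$$
With $t=\alpha/(\alpha+\lambda_1)\in[0,1]$, the shrinkage factors are
$$s_j(t)=\frac{\alpha}{\alpha+\lambda_j}=\frac{tw_j}{1-t+tw_j}.$$
Let $\xi,\eta$ be independent $N(0,I_k)$ vectors. For $d\in\mathbb R^k$, put $\Delta_j(t)=s_j(t)(d_j-\xi_j)$ and let $\hat t$ minimize $\|\xi+\Delta(t)-\sqrt\nu\,\eta\|$. Define
$$L(d)=\frac{\|\xi+\Delta(\hat t)\|^2}{\tau},\qquad L(\infty)=\frac{\max(\xi_1,\sqrt\nu\,\eta_1)^2+\sum_{j\ge2}\xi_j^2}{\tau}.$$

**Lemma 1.** *Let the prior depend on $n$. If $d_n\to d$, then $L_n\Rightarrow L(d)$. If $\|d_n\|\to\infty$, then both $L_n$ and $L(d_n)$ converge in distribution to $L(\infty)$. For every bounded continuous $\phi$,*
$$\lim_{n\to\infty}\ \sup_{\beta^p\in\mathbb R^k}E\phi(L_n)=\sup_{d\in\mathbb R^k}E\phi(L(d)).$$

All proofs are in the appendix. By Lemma 1, the worst-case excess risk over 2SLS is
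$$\mathcal R(\nu):=\lim_{B\to\infty}\lim_{n\to\infty}\sup_{\beta^p}E\min(L_n,B)-k=\sup_dEL(d)-k .$$
The truncation is needed because 2SLS may lack finite-sample moments.

A fixed wrong prior, the case treated by Sengupta and Sowell, gives $L(\infty)$. By symmetry, $E\max(\xi_1,\sqrt\nu\,\eta_1)^2=(1+\nu)/2$. Fatou's lemma then gives
$$\mathcal R(\nu)\ \ge\ \mathcal R_\infty(\nu):=EL(\infty)-k=\frac{2k-1}{2\nu}+\frac\nu2 .\tag{1}$$
The right side is minimized at $\nu=\sqrt{2k-1}$, which is the square-root rule.

Below, $\lesssim$ and $\asymp$ denote bounds up to universal constants. These do not depend on $k$, $A$, $\nu$ or $d$.

**Theorem 1.** *For all $k$, $A$ and $\nu>0$, $\mathcal R(\nu)\lesssim k/\nu+\nu+\sqrt{k\nu}$. There are universal constants $0<c_1\le1\le C_1$ such that*
$$\mathcal R(\nu)\asymp\begin{cases}k/\nu+\nu, & \nu\le c_1r^4/k^3,\\[2pt] k/\nu+\nu+\sqrt{k\nu}, & \nu\ge C_1r^4/k^3 .\end{cases}$$

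The new term $\sqrt{k\nu}$ comes from a prior that is correct in every direction except the least precise one, where it errs by about $\sqrt k$ standard errors. The path moves in that direction first, so the loss rises. It then falls again as the other coordinates are corrected. This creates two nearly tied candidates about $\sqrt k$ apart, and the test sample cannot detect a difference of order $\sqrt{k\nu}$ between their losses.

The defense is the initial decline in ridge risk noted by Hoerl and Kennard (1970). For this prior its depth is of order $r^2/k$, which exceeds $\sqrt{k\nu}$ when $\nu<r^4/k^3$.

**Theorem 2.** *Let $\nu^*=\operatorname{median}\{k^{1/3},\,r^4/k^3,\,k^{1/2}\}$. For all $k$ and $A$,*
$$\inf_\nu\mathcal R(\nu)\asymp\mathcal R(c_1\nu^*)\asymp k/\nu^* .$$
*Every $\nu$ with $\mathcal R(\nu)\le2\inf\mathcal R$ satisfies $\nu\asymp\nu^*$.*

For example, let $\lambda_j=j^a$ with $a\ge0$ fixed. The minimax ratio has order $k^{1/2}$ for $a\le1/8$, order $k^{1-4a}$ for $1/8\le a\le1/6$, and order $k^{1/3}$ for $a\ge1/6$. Mild differences in precision are therefore enough to produce the cube root.

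**Theorem 3.** *There are universal constants $c_2,C_2>0$ such that the following hold.*

1. *If $r=k$, then $\mathcal R(\nu)=\mathcal R_\infty(\nu)$ for all $k$ and $\nu$, so $\nu=\sqrt{2k-1}$ is exactly minimax.*
2. *If $k\to\infty$ and $r\ge C_2k^{7/8}$, then $\mathcal R(\sqrt{2k-1})\sim\inf_\nu\mathcal R(\nu)\sim\sqrt{2k}$.*
3. *If $r\le c_2k^{7/8}$, then $\mathcal R(\sqrt{2k-1})\asymp k^{3/4}$.*

## 4 Confidence Sets and Unweighted Error

A Wald ellipsoid centered at $\hat\beta$ covers $\beta_0$ when $L_n$ is at most its critical value. Consistent estimation of $A$ and $\sigma_\varepsilon^2$ does not change the limit. By Lemma 1, worst-case coverage is governed by
$$\pi_A(z)=\sup_dP\left(L(d)>k/\tau+z\sqrt{8k\nu}\right).$$
Let $\bar\Phi$ be the standard normal upper tail and $z_\gamma=\bar\Phi^{-1}(\gamma)$.

**Theorem 4.** *Let $\nu\to\infty$ and $\nu/k\to0$, and fix $z>0$. Then $\sup_A\pi_A(z)\to2\bar\Phi(z)$. Along every sequence of designs with $r^4/k^3=o(\nu)$, $\liminf\pi_A(z)\ge\bar\Phi(z)$.*

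The quantiles of $L(\infty)$ are $k/\tau+O(\sqrt k+\nu)=k/\tau+o(\sqrt{k\nu})$. Letting $z\downarrow0$ shows that fixed-prior critical values have worst-case coverage at most $1/2+o(1)$ for every such sequence of designs. The worst case over designs tends to zero.

**Corollary 1.** *Fix $\gamma\in(0,1/2)$ and let $c_\gamma(\nu)=\inf\{c:\sup_{A,d}P(L(d)>c)\le\gamma\}$. As $k\to\infty$,*
$$\inf_\nu c_\gamma(\nu)=k+(3+o(1))\,(2z_{\gamma/2}^2k^2)^{1/3},$$
*and this expansion is attained at $\nu=\{k/(2z_{\gamma/2}^2)\}^{1/3}$.*

For 95 percent coverage the rule is $\nu\approx0.51\,k^{1/3}$.

Sengupta and Sowell report unweighted squared error. Under that loss, the worst case is the same to first order for all the splits in Theorem 4.

**Proposition 1.** *Let $\nu\to\infty$, $\nu/k\to0$ and $r/k\to0$. The supremum over $d$ of the limiting unweighted mean squared error, divided by that of 2SLS, is $(1+o(1))\,k/r$.*

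## 5 Conclusion

The main contribution of this paper is the minimax split for the ridge path estimator in every strongly identified homoskedastic design. A second is the range of validity of the square-root rule. A third is a sharp cube-root rule for confidence sets. In each case, unequal precision calls for a larger test sample than fixed-prior theory suggests.

The universal constants have not been optimized, and the exponents $5/6$ and $7/8$ separate only for very large $k$. Open questions include the exact risk constants in the two new regimes, joint growth of $k$ and $n$, and weak instruments.

# APPENDIX

Throughout, $\sigma=\sqrt\nu$, and $C$ is a universal constant that may change between lines.

## A Proof of Lemma 1

The map $\beta\mapsto\sqrt{\tau n}\,\Lambda^{1/2}O'(\beta-\beta_0)/\sigma_\varepsilon$ sends $\beta^p,\hat\beta_1,\hat\beta_2$ to points $d_n,\xi_n,\sigma\eta_n$. Standard 2SLS theory and independence of the samples give $(\xi_n,\eta_n,\hat A_1,\hat A_2)\Rightarrow(\xi,\eta,A,A)$. By Skorokhod's representation, take this convergence to be almost sure. The transformed path is
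$$\xi_n+(I+o(1))\,\alpha(\Lambda+\alpha I)^{-1}(d_n-\xi_n),$$
with $o(1)$ uniform in $\alpha$. The estimate is the point of this path nearest to $\sigma\eta_n$, in a norm converging to the Euclidean norm.

If $d_n\to d$, the paths converge uniformly to $\xi+\Delta(\cdot)$. If $\|d_n\|\to\infty$, pass to a subsequence with $d_n/\|d_n\|\to e$. Points on the paths then stay bounded only if $\alpha\|d_n\|$ does, and the paths converge as closed sets to the ray $\{\xi+a\Lambda^{-1}e:a\ge0\}$.

In both cases the nearest points are bounded, because $\xi_n$ lies on the path. Each of their limit points is a point of the limit set nearest to $\sigma\eta$. Lebesgue-almost every point has a unique nearest point in a given closed set, and $\eta$ has a density given $\xi$. Hence the nearest points converge almost surely.

For a ray with unit direction $u$, the nearest point replaces $u'\xi$ by $\max(u'\xi,\sigma u'\eta)$ and keeps the orthogonal components of $\xi$. Its loss has the law of $L(\infty)$ for every $u$. The same argument applies to $L(d_n)$.

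Every sequence $d_n$ has a subsequence of one of these two kinds, and $E\phi(L(\infty))\le\sup_dE\phi(L(d))$. This bounds the limit superior in the last claim. Taking $d_n\equiv d$ bounds the limit inferior. ∎

## B Proof of Theorem 1

**Notation.** Put $v=d-\xi$ and $a_j=Ev_j^2=1+d_j^2$. Define
$$F(t)=\|\xi+\Delta(t)\|^2-\|\xi\|^2,\qquad W(t)=\eta'\Delta(t),\qquad T=F-2\sigma W .$$
Then $\hat t$ minimizes $T$, and $T(0)=0$. Also
$$\mathcal R(\nu)=k/\nu+(1+1/\nu)H,\qquad H=\sup_dEF(\hat t).\tag{2}$$
By (1), $H\ge(\nu-1)/2$. Let
$$q(t)=\sum a_js_j(t)^2,\qquad N(t)=\sum s_j(t),\qquad b^2=\sum a_jw_j^2 .$$
The mean of $F$ is $f=q-2N$. Put $g=-\min f\ge0$. The centered part of $F$ is
$$\tilde F=F-f=\sum s_j^2(v_j^2-a_j)+2\sum s_j(\xi_jv_j+1).$$

Two properties follow directly from the formula for $s_j$.

- **(P1)** $s_j(t)/t$ is nondecreasing in $t$, and $w_jt\le s_j(t)\le\min\{t,\,w_jt/(1-t)\}$.
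- **(P2)** For $t\le u$ with $u>0$, the ratio $s_j(t)/s_j(u)$ lies in $[0,1]$ and is nonincreasing in $j$.

**Lemma 2.** *Let $\zeta_j$ be a mean-zero polynomial of degree at most two in $(\xi_j,\eta_j)$, with $E\zeta_j^2\le4a_j$. Let $V(t)=\sum s_j(t)^p\zeta_j$ with $p\in\{1,2,3\}$. Then $E\sup|V|\le Cq(1)^{1/2}$. For $h,\mu>0$ and $t_0\in(0,1]$, put $\Xi=\sup_{t\le t_0}(h|V|-\mu q)$ and $\rho=h^2t_0^{2p-2}/\mu$. Then*
$$P(\Xi>y)\le C\rho^2/y^2\quad(y>0),\qquad E\,\Xi\le C\rho .$$

*Proof.* Let $t\le u\le t_0$. By (P2) and summation by parts, $V(t)$ is a convex combination of the partial sums $\sum_{j\le J}s_j(u)^p\zeta_j$, $0\le J\le k$. These form a martingale. A Gaussian polynomial $X$ of degree at most two satisfies $\|X\|_4\le3\|X\|_2$ (Janson, 1997, Theorem 5.10). Doob's inequality therefore gives
$$\Big\|\sup_{t\le u}|V(t)|\Big\|_4\le4\|V(u)\|_2\le8t_0^{p-1}q(u)^{1/2}.$$
This proves the first claim.

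If $\Xi>y$, then for some integer $l\ge0$, $h|V|$ exceeds $2^{l-1}y$ somewhere on the interval $\{t\le t_0:\mu q(t)\le2^ly\}$. By Markov's inequality for fourth moments, this has probability at most $C4^{-l}\rho^2/y^2$. Sum over $l$, and integrate $\min(1,C\rho^2/y^2)$ to bound the mean. ∎

The variances of $v_j^2$, $\xi_jv_j$ and $\eta_jv_j$ are all at most $4a_j$. So for $\nu\ge1$, the nonnegative variable
$$M(\mu)=\sup_t\big(|\tilde F|+4\sigma|W|-\mu q\big)$$
satisfies
$$EM(\mu)\le C\nu/\mu,\qquad P(M(\mu)>y)\le C\nu^2/(\mu y)^2.\tag{3}$$

**Upper bounds.** Comparing $\hat t$ with $t=0$ gives $\|\xi+\Delta(\hat t)\|\le\|\xi\|+2\sigma\|\eta\|$. For $\nu\le1$ this yields $\mathcal R\le18k/\nu$. Assume now that $\nu\ge1$.

Use the identity $F=2T+(4\sigma W-F)$ and the bound $ET(\hat t)\le\min f=-g$. With (3), they show that
$$f\ge\mu q-h\ \text{ on }[0,1]\quad\Longrightarrow\quad EF(\hat t)\le h-2g+C\nu/\mu .\tag{4}$$

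*Case 1: $b^2\ge16k$.* For $t\ge1/2$, (P1) gives $q\ge b^2/4\ge4N$. For $t\le1/2$, it gives $q(t/4)\le q(t)/16$ and $N(t/4)\ge rt/4\ge N(t)/8$. Hence $-g\le f(t/4)\le q(t)/16-N(t)/4$. In both ranges,
$$f\ge q/2-8g.\tag{5}$$
Average (5) and $f\ge-g$ with weights $1/14$ and $13/14$ to get $f\ge q/28-3g/2$. By (4),
$$EF(\hat t)\le C\nu-g/2.\tag{6}$$

*Case 2: $b^2<16k$.* For $t\le1/2$, (P1) gives $f\le64kt^2-2rt$. Taking $t=r/(64k)$ shows that $g\ge r^2/(64k)$. Let $\mu=\min(1,\sqrt{\nu/k})$. Averaging $f\ge q-2k$ and $f\ge-g$ gives $f\ge\mu q-2\mu k-g$. By (4),
$$EF(\hat t)\le C(\nu+\sqrt{k\nu})-r^2/(64k).\tag{7}$$

Equations (2), (6) and (7) give the general upper bound. If $\nu\le c_1r^4/k^3$ with $c_1\le1$, then $\nu\le\sqrt{k\nu}\le\sqrt{c_1}\,r^2/k$. Choose $c_1$ so small that the right side of (7) is then nonpositive. It follows that $H\le C\nu$.

**Lower bounds.** By (1), $\mathcal R\ge(k/\nu+\nu)/2$. It remains to prove $\mathcal R\gtrsim\sqrt{k\nu}$ when $\nu\ge C_1r^4/k^3$. We may assume $1\le\nu\le k$, since otherwise $\sqrt{k\nu}\le k/\nu+\nu$.

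Fix $h\in(0,k]$ and take $d=(D,0,\dots,0)'$ with $D>0$. Since $s_1(t)=t$,
$$f(t)=D^2t^2-G(t),\qquad G=\sum(2s_j-s_j^2)\in[0,k],\qquad G(1)=k.$$
The minimum of $f$ over $[1/2,1]$ is at most $0$ when $D^2=k$ and at least $k$ when $D^2=8k$. Choose $D^2\in[k,8k]$ so that this minimum equals $h$, and let $t_*$ attain it.

For all $t$, $q\le2D^2t^2$. For $t\le1/2$, $G\le4rt$, and so
$$f\ge D^2t^2/2-8r^2/D^2\ge q/4-8r^2/k .$$
Put $K=8r^2/k+M(1/4)+\sup|\tilde F|$. By Lemma 2 and (3),
$$EK\le8r^2/k+C(\nu+\sqrt k).\tag{8}$$
On $[0,1/2]$, both $F$ and $T$ are at least $-K$. On $[1/2,1]$, $F\ge h-K$. Moreover $T(t_*)\le h+K-2\sigma W(t_*)$, and if this is below $-K$ then $\hat t>1/2$. Therefore
$$F(\hat t)\ge h\,\mathbf 1\{2\sigma W(t_*)>h+2K\}-K.\tag{9}$$

Take $h=\sqrt{k\nu}$. Given $\xi$, $W(t_*)$ is centered normal with standard deviation $\|\Delta(t_*)\|$, which is at least $\sqrt k/2$ when $\xi_1\le0$. Thus
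$$P(2\sigma W(t_*)>2h)\ge\bar\Phi(2)/2>0.01.$$
Since $P(2K>h)\le2EK/h$, (9) gives $H\ge0.01h-3EK$.

Now $r^2/k\le h/\sqrt{C_1}$. For large $C_1$, (8) yields $H\ge0.005h-C(\nu+\sqrt k)$. Finally, $H\le\mathcal R$ by (2), and $\nu+\sqrt k\le3\mathcal R$ by (1). Hence $h\lesssim\mathcal R$. ∎

## C Proof of Theorem 2

If $\nu^*\le r^4/k^3$, the first case of Theorem 1 gives $\mathcal R(c_1\nu^*)\lesssim k/\nu^*+\nu^*\le2k/\nu^*$. Otherwise $\nu^*=k^{1/3}$, and the general bound gives $\mathcal R(c_1\nu^*)\lesssim k^{2/3}=k/\nu^*$.

Now write $\nu=\theta\nu^*$. By (1), $\mathcal R(\nu)\gtrsim\theta^{-1}k/\nu^*$. Suppose $\theta\ge C_1$. If $\nu^*=k^{1/2}$, then (1) gives $\mathcal R(\nu)\gtrsim\theta k/\nu^*$. Otherwise $\nu^*\ge r^4/k^3$, and Theorem 1 gives $\mathcal R(\nu)\gtrsim\sqrt{\theta k\nu^*}\ge\sqrt\theta\,k/\nu^*$. Thus, for every $\theta>0$,
$$\mathcal R(\theta\nu^*)\gtrsim(\theta^{-1}+\theta^{1/2})\,k/\nu^* .$$
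Both claims follow. ∎

## D Proof of Theorem 3

**Part 1.** By (1) and (2), it suffices to show $EF(\hat t)\le(\nu-1)/2$. When $r=k$, the path is the segment from $\xi$ to $d$. Condition on the line through these points, and choose its unit direction $e$ so that $B=e'd\ge0$.

Polar coordinates centered at $d$ show that $X=e'\xi$ has conditional density proportional to $|x-B|^{k-1}\exp(-x^2/2)$. The variable $Y=\sigma e'\eta$ is $N(0,\nu)$ and independent of $X$. With $S=\operatorname{median}(X,B,Y)$, we have $F(\hat t)=S^2-X^2$.

For $y>0$, put $p_\pm=P(\pm X>y)$ and $p=\bar\Phi(y/\sigma)\le1/2$. The event $S>y$ requires $\max(X,Y)>y$. The event $S<-y$ requires both $X<-y$ and $Y<-y$. Hence
$$P(|S|>y)-P(|X|>y)\le p-\{pp_++(1-p)p_-\}.$$
Since $B\ge0$, $p_-\ge p_+$, so the term in braces is at least $(p_++p_-)/2$.

The density of $|X|$ relative to the half-normal is proportional to $|x-B|^{k-1}+(x+B)^{k-1}$, which is nondecreasing for $x\ge0$. Therefore $(p_++p_-)/2\ge\bar\Phi(y)$. Integrating $\bar\Phi(y/\sigma)-\bar\Phi(y)$ against $2y\,dy$ gives $(\nu-1)/2$.

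**Part 2.** Let $\nu=\sqrt{2k-1}$ and $C_2=(2/c_1)^{1/4}$, so that $\nu\le c_1r^4/k^3$. By (1) and (2), it suffices to show $H\le(1/2+o(1))\nu$.

Only priors with $EF(\hat t)>0$ matter. By the choice of $c_1$ they fall in Case 1, and by (6) they have $g\le C\nu$. Thus $b^2\ge16k$, and (5) gives $f\ge q/2-C\nu$. Fix $\delta\in(0,1/8)$.

If $\hat t>\delta$, then $q(\hat t)\ge16k\delta^2$. Since $T(\hat t)\le0$,
$$F(\hat t)\le4\sigma W(\hat t)-F(\hat t)\le M(1/4)+C\nu-4k\delta^2 .$$
By the tail bound in (3), the positive part of the right side has mean $O_\delta(\nu^2/k)=O_\delta(1)$.

If $\hat t\le\delta$, then $\hat t\,T'(\hat t)=0$. Using $t(1-t)s_j'=s_j(1-s_j)$,
$$F-t(1-t)T'=2\sigma W-\sum s_j^2v_j^2+2\sum s_j^3v_j^2+2\sum s_j^2v_j\xi_j-2\sigma\sum s_j^2v_j\eta_j .\tag{10}$$
Put $\theta=t/(1-t)$ and $U=\sum w_jv_j\eta_j$. The identity $s_j=\theta w_j(1-s_j)$ gives
$$W=\theta U-\theta\sum s_jw_jv_j\eta_j .$$
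For $t\le\delta$, the three middle sums in (10) have total mean at most $-(1-2\delta)q$. Hence (10) is at most $2\sigma\theta U-(1-2\delta)q+|\Psi|$, where $\Psi$ is a combination of five processes covered by Lemma 2. Three have coefficients at most $2$ in absolute value. One has $p=1$ and coefficient at most $4\sigma\delta$. The last has $p=2$ and coefficient $2\sigma$. Therefore
$$E\sup_{t\le\delta}(|\Psi|-\delta q)\le C(\delta^{-1}+\delta\nu).$$
Also $q\ge(1-\delta)^2b^2\theta^2$ on $[0,\delta]$, so
$$2\sigma\theta U-(1-3\delta)q\le\frac{\nu U_+^2}{(1-5\delta)b^2}.$$
The variable $U$ is symmetric with variance $b^2$, so $EU_+^2=b^2/2$. Adding the nonnegative bounds for the two events,
$$H\le\frac{\nu}{2(1-5\delta)}+C\delta\nu+O_\delta(1).$$
Let $k\to\infty$ and then $\delta\to0$.

**Part 3.** Take $c_2=C_1^{-1/4}$ and apply the second case of Theorem 1. ∎

## E Proof of Theorem 4

Put $\omega=\sqrt{8k\nu}$. Then $\sqrt k+\nu=o(\omega)$, $\omega=o(k)$ and $\tau\to1$. Since $\tau L-k=F(\hat t)+O_p(\sqrt k)$ and $\bar\Phi$ is continuous, it suffices to prove the claims for $P(F(\hat t)>z\omega)$. Note that $\|\Delta(t)\|^2$ has mean $q(t)$ and variance at most $4q(t)$.

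**Upper bound.** Take any sequence of designs and priors, and fix $\delta>0$. Let $u$ be the largest $t\le1$ with $q(t)\le2k(1+\delta)$. With $\mu=\sqrt{\nu/k}$, the inequality $T(\hat t)\le0$ gives
$$(1-\mu)q(\hat t)\le2k+M(\mu)=2k+o_p(k).$$
So with probability tending to one, $\hat t\le u$ and $\|\Delta(u)\|^2\le2k(1+2\delta)$. When $\hat t\le u$, (P2) and summation by parts give
$$F(\hat t)\le2\sigma W(\hat t)\le2\sigma\max_{0\le J\le k}\sum_{j\le J}\Delta_j(u)\eta_j .$$
Lévy's maximal inequality, applied given $\xi$, yields $P(F(\hat t)>z\omega)\le2\bar\Phi(z/\sqrt{1+2\delta})+o(1)$. Let $\delta\to0$.

**Lower bound when $r^4/k^3=o(\nu)$.** Use the prior of Appendix B with $h=z'\omega$, where $z'>z$. By (8), $K=o_p(\omega)$.

We have $G(t_*)=D^2t_*^2-h\ge k/4-h$, while (P1) gives $(1-t_*)G(t_*)\le2r=o(k)$. Hence $t_*\to1$, and then $G(t_*)\ge k-o(k)$. Because $G=k-\sum(1-s_j)^2$, it follows that $N(t_*)\sim k$ and $q(t_*)=h+2N(t_*)\sim2k$.

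Thus $2\sigma W(t_*)/\omega\Rightarrow N(0,1)$. By (9), $\liminf P(F(\hat t)>z\omega)\ge\bar\Phi(z')$. Let $z'\downarrow z$.

**Lower bound over designs.** Fix an integer $J$ and let $h=z'\omega$ with $z'>z$. Divide the coordinates into consecutive groups $\{i_1\},B_1,\dots,\{i_J\},B_J$ with $|B_l|\sim k/J$. Set $d=0$ on every $B_l$, $d_{i_1}^2=|B_1|+h$, and $d_{i_l}^2=|B_l|$ for $l\ge2$. Give the $j$th group the eigenvalue $\kappa^j$.

As $\kappa\to\infty$ with $k$ fixed, the path converges in Hausdorff distance to the polygon that moves from $\xi$ to $d$ one group at a time. The nearest points converge almost surely, as in Appendix A. It therefore suffices to bound the probability for the polygon, on which $F$, $W$ and $T$ are defined as before.

Let $P_l$ be the vertex reached after moving $B_l$. Then
$$F(P_l)=h+\sum_{j\le l}\big(|B_j|-\|\xi_{B_j}\|^2-\xi_{i_j}^2\big)=h+O_p(\sqrt k).$$
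On the edge moving $B_l$, $F\ge F(P_l)$. On the edge moving $i_{l+1}$, $F\ge F(P_l)-\xi_{i_{l+1}}^2$. So $F\ge h-o_p(\omega)$ everywhere off the first edge. On the first edge, $T\ge-(\xi_{i_1}-\sigma\eta_{i_1})^2=-o_p(\omega)$.

Given $\xi$, the increments of $W(P_l)$ are independent centered normals with variances $(2k/J)(1+o_p(1))$. Hence, jointly in $l$, $T(P_l)/\omega\Rightarrow z'-\mathbb B(l/J)$ for a standard Brownian motion $\mathbb B$. The minimizer is off the first edge whenever some $T(P_l)$ is below the minimum on that edge. Therefore
$$\liminf P(F(\hat t)>z\omega)\ge P\Big(\max_{l\le J}\mathbb B(l/J)>z'\Big).$$
As $J\to\infty$ and $z'\downarrow z$, the right side tends to $2\bar\Phi(z)$ by the reflection principle. ∎

## F Proof of Corollary 1

If $\nu\to\infty$ and $\nu/k\to0$, Theorem 4 gives
$$c_\gamma(\nu)=k+k/\nu+(z_{\gamma/2}+o(1))\sqrt{8k\nu}.$$
Minimizing over $\nu$ gives the stated ratio and value.

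Any other sequence has a subsequence on which $\nu$ is bounded or $\nu/k$ is bounded away from zero. By Lemma 1, $c_\gamma(\nu)$ is at least the $(1-\gamma)$ quantile of $L(\infty)$. Since $\gamma<1/2$, in either case that quantile eventually exceeds $k$ by a fixed multiple of $k$. ∎

## G Proof of Proposition 1

By Appendix A, $n\lambda_1\|\hat\beta-\beta_0\|^2/\sigma_\varepsilon^2$ has the limit $\tau^{-1}\sum w_j(\xi_j+\Delta_j(\hat t))^2$. The corresponding limit for 2SLS has mean $r$. Since $w_j\le1$, the ratio is at most $(k+\mathcal R)/r$, which is $(1+o(1))k/r$ by Theorem 1.

For the reverse bound, take $d=(\sqrt{\theta k},0,\dots,0)'$ with $\theta\in(0,1)$. Then $T(1)=-(1-\theta)k+o_p(k)$. For fixed $\delta>0$ and all $t\le1-\delta$,
$$T(t)\ge-2N(t)-M(1)\ge-2r/\delta-M(1)=-o_p(k).$$
Hence $\hat t\to1$ and $(\xi_1+\Delta_1(\hat t))^2/k\to\theta$ in probability. Apply Fatou's lemma and let $\theta\uparrow1$. ∎
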